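\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\title{What it Takes to Rule Out Better Time-Varying Treatment Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small upper bound on the value of an oracle treatment strategy says that searching for biomarkers will not help. Trials with one course of treatment per patient often cannot deliver such a bound, even when one regime really is best for everyone. We determine what it takes to deliver one when patients are followed through several episodes that are independent given a stable response type. For a reference regime and $M$ competitors, we find the smallest average gain that an adaptive trial can rule out, for every number of patients and episodes, up to absolute constants and in the worst case over competitors. We then let all dynamic regimes compete. With $T$ decisions, $K$ treatments, and $S$ covariate levels between decisions, a trial of unlimited size needs $\min\{S,\sqrt{SK}\}^{T-1}$ episodes per patient, up to a factor of order $\log K$, for fixed $T$ and a fixed margin of at most $1/4$. For fixed $T$ and $K\ge S^2$ we obtain the exact order, including the dependence on the margin. Thus a long menu of treatments costs only a logarithm by itself, while tailoring to intermediate covariates has a cost exponential in the horizon.
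\end{abstract}

\section{Introduction}

Much effort goes into finding patient characteristics that could improve dynamic treatment regimes \citep{murphy2003,robins2004}. Before making that effort, one would like to know whether there is anything to find. \citet{galanter2024} bound the benefit of individualizing a single decision. \citet{shahn2026} gives sharp bounds on the value of an oracle that chooses a time-varying strategy knowing each patient's response type. A small upper bound would redirect research from new biomarkers to new treatments. As Shahn observes, however, the bound can reach one when several strategies are moderately successful. This happens even if no patient could do better than under the standard regime. What kind of trial could establish that there is no room for improvement?

Separating a patient's lasting response from chance calls for repeated observation of that patient \citep{senn2016}. We therefore give each of $n$ patients $m$ episodes of treatment. For a single treatment this is a binomial mixture. \citet{tian2017} and \citet{vinayak2019} give rates for estimating the mixing distribution, which is identified to within order $1/m$, and \citet{kania2025} study tests of fit and homogeneity. Our null hypothesis is one-sided and permits arbitrary heterogeneity as long as the same regime stays best. It is a patient-level version of the hypothesis of no qualitative interaction \citep{gail1985}, and with one competitor it resembles the Gaussian orthant hypothesis of \citet{blanchard2018}. With $M$ competitors, the results of \citet{linial1990} imply that order $\sqrt M$ episodes can be needed to determine the oracle's gain even roughly. Confirming that there is no gain is a different problem, and these works do not address time-varying decisions.

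We give two main results. Theorem~\ref{thm:finite} gives the minimax margin that a trial can certify against $M$ competitors, for all $n$, $m$, and $M$. Order $\log M$ episodes suffice for a fixed margin when patients are plentiful. Theorem~\ref{thm:all} concerns the oracle that may use any dynamic regime. For a fixed horizon and margin, it determines the number of episodes up to one logarithmic factor. The answer changes form when the number of treatments passes the number of covariate levels.

As an example, consider recurrent depression managed as in the SMART-BD trial discussed by \citet{shahn2026}. Each episode begins with one drug, and a second is chosen after early response is seen. Suppose the standard first drug is best for every patient. To show this, a trial must exclude each other first drug followed by each way of reacting to early response. Our results say that adding drugs makes this only logarithmically harder in terms of episodes, once there are more drugs than response categories. Recording response in finer categories makes it polynomially harder.

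\section{Setting}

An episode consists of treatments $A_0,\ldots,A_{T-1}$, covariates observed along the way, and a final outcome $Y\in\{0,1\}$, where 1 is success. A regime assigns each treatment as a function of the preceding history of the episode. We make three assumptions.

\paragraph{Stable response types}
Each patient has an unobserved type $\theta$, which specifies the conditional law of each covariate and of $Y$ given the preceding history of an episode. Types are drawn independently from an unrestricted distribution $F$.

\paragraph{Independent episodes}
Given the type and everything observed so far in the trial, a patient's next covariate or outcome follows the law specified by $\theta$. Treatments may thus have arbitrary delayed effects within an episode, but have none across episodes.

\paragraph{Sequential randomization}
The trial has $n$ patients and at most $m$ episodes per patient. Treatments may be assigned by any known randomized rule based on the data accumulated from all patients.

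\medskip
Let $v_d(\theta)$ be the success probability of type $\theta$ under regime $d$. Fix a class $\cD$ of regimes and a reference regime $d_0\in\cD$. The individual and average gains available to an oracle are
\[
g(\theta)=\sup_{d\in\cD}v_d(\theta)-v_{d_0}(\theta),
\qquad
G(F)=\E_F\,g(\theta).
\]
No marker of the stable type can improve on $d_0$ by more than $G$ when used to choose from $\cD$. Also, $G=0$ exactly when $d_0$ is best for almost every patient. Types that fix all potential outcomes are allowed, and for them this oracle is the one in \citet{shahn2026}. For other types it does not foresee the chance events of an episode.

Write $F\equiv_m F'$ if the two populations give the same law for a patient's $m$ episodes under every design. Define
\[
U(m)=\sup\{G(F'):F'\equiv_m F\text{ for some }F\text{ with }G(F)=0\}.
\]
This is the largest value of the sharp upper bound on $G$ when in truth $G=0$. It describes a trial with unlimited patients. If any regime is best for everyone, then so is every regime with the highest population mean. The results on $U(m)$ therefore also apply when the reference is the population optimal regime.

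For finite $n$, say that a trial \emph{certifies margin} $\eps$ if it issues a certificate with probability at least $.9$ whenever $G=0$, and with probability at most $.1$ whenever $G\ge\eps$. Let $\eps^*(n,m)\le1$ be the infimum of such margins over all designs and tests. Throughout, $c$ and $C$ denote positive constants that may change from line to line. Subscripts show what they depend on.

\section{Bounds for a finite class of regimes}

Let $\cD=\{d_0,d_1,\ldots,d_M\}$ with $M\ge1$. The horizon and the covariate spaces are arbitrary. Set
\[
\Delta_j=v_{d_j}-v_{d_0},\qquad
\lambda=\log(8M),\qquad
L=\min\{m,\log(8nM)\}.
\]

\begin{theorem}[Minimax margin]\label{thm:finite}
For every such class and all $n,m\ge1$,
\begin{align}
U(m)&\le\min\{1,\,4\lambda^2/m^2\},\label{eq:U}\\
\eps^*(n,m)&\le C\min\left\{1,\ \frac1n+\sqrt{\frac{M}{nm}}+\frac{\lambda^2}{m^{1/2}L^{3/2}}\right\}.\label{eq:eps}
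\end{align}
If $\cD$ consists of distinct static treatment sequences, both inequalities can be reversed up to absolute constants.
\end{theorem}

Appendix A has the proof. Its starting point is that, for the Chebyshev polynomial $\Ch_r$ of degree $r\ge1$ and all $x_1,\ldots,x_M\in[-1,1]$,
\begin{equation}
\max_j\,(x_j)_+\le\frac{\lambda^2}{4r^2}\left\{1+\frac1{2M}\sum_{j=1}^M\Ch_r(1+2x_j)^2\right\}.
\label{eq:cheb}
\end{equation}
Put $x_j=\Delta_j(\theta)$. The mean of the right side is identified from $2r$ episodes, and each square is at most one if $d_0$ is best. No patient has to try more than one competitor. The same argument with $x_j=(\Delta_j-t)/2$ shows that if nobody can gain more than $t\in[0,1]$, the sharp upper bound on $G$ is at most $t+8\lambda^2/m^2$.

The three terms of \eqref{eq:eps} correspond to three ways a gain can be missed. The patients who benefit may not be enrolled, a good regime may be tried too rarely, or the few patients helped by each competitor may be masked by the many it harms. Only the last persists as $n\to\infty$. In that limit, the class of all $K^T$ static sequences of $K$ treatments requires order $T\log K/\sqrt\eps$ episodes for a small margin $\eps$.

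\subsection*{A numerical illustration}

Take twelve static two-drug sequences. The reference succeeds with probability $.5$ in every patient. Each of the other eleven has a patient-specific success probability that is uniform on $[.1,.5]$, so $G=0$. With one episode, the recursion of \citet{shahn2026} gives an oracle upper bound of one, and hence only $G\le.5$. For even $m$,
\[
x_+\le\frac{(m-1)^{m-1}}{m^m(.2)^{m-1}}(x+.2)^m,
\qquad
\E(\Delta_j+.2)^m=\frac{(.2)^m}{m+1}.
\]
Summing over competitors gives the following valid bounds from the observed data law.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Episodes per patient & 1 & 2 & 4 & 6\\
\midrule
Upper bound on $G$ & .500 & .184 & .047 & .022\\
\bottomrule
\end{tabular}
\end{center}

\section{Bounds for all dynamic regimes}

Now let an episode be $A_0,X_1,A_1,\ldots,X_{T-1},A_{T-1},Y$, with $T\ge2$. Each treatment takes $K\ge2$ values and each covariate takes $S\ge2$ values. Let $\cD$ contain all regimes, and let $d_0$ be any one of them. Write $m^*(\eps)$ for the least $m\ge1$ with $U(m)\le\eps$.

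\begin{theorem}[Episodes needed against all regimes]\label{thm:all}
\leavevmode
\begin{enumerate}
\item[(a)] For $0<\eps\le1/4$,
\[
c_T\min\{S,\sqrt{SK}\}^{T-1}\le m^*(\eps)\le C_{T,\eps}\min\{S,\sqrt{SK}\}^{T-1}\log K.
\]
\item[(b)] If $K\ge S^2$, then for every $m$,
\[
c_T\min\left\{1,\frac{S^{T-1}\log K}{m}\right\}^2\le U(m)\le C\min\left\{1,\frac{S^{T-1}\log K}{m}\right\}^2.
\]
\item[(c)] With constants that do not depend on the horizon,
\[
c\max_{1\le j<T}\min\left\{S^j,\sqrt{S^jK^{T-j}}\right\}\le m^*(1/4)\le CS^{T-1}\log K.
\]
In particular, $m^*(1/4)\ge cS^{(T-1)/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. There are at most $K^{2S^{T-1}}$ regimes that behave differently, so Theorem~\ref{thm:finite} gives one upper bound. The other comes from approximating the patient's Bellman recursion by a polynomial. Each maximum multiplies the degree by order $\sqrt K$, and each average over an unknown covariate law multiplies it by order $\sqrt S$.

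The main work is to show that neither method can be much improved. We construct, backward in time, two populations with the same observed data law. In one of them every patient must have a low value, since exceptions of any positive probability violate $G=0$. At a treatment decision we hide a few good options among many. At a covariate we give rare patients an unusual covariate distribution, which masks what would be learned from repeated visits to one level. Both steps create exceptional patients. We remove them without changing the observed law, and this makes it possible to repeat the construction one stage earlier.

Several ingredients come from work on approximate degree. Amplifying the hardness of a function by averaging independent copies is due to \citet{bouland2017}. Signed measures supported on squares, with tails small enough to be removed, are used by \citet{bun2018} to prove square-root lower bounds for distribution testing, building on \citet{spalek2008}. Our polynomial for the maximum adapts the recursion of \citet{hoyer2003}.

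Letting $S\to\infty$ shows that if regimes may use a continuous intermediate covariate without restriction, then $U(m)>1/4$ for every $m$. A second decision also changes the required sample size. With a single decision, Theorem~\ref{thm:finite} certifies a fixed margin using $O(K)$ patients and $O(\log K)$ episodes. With two decisions we have the following, proved in Appendix C.

\begin{proposition}\label{prop:n}
Let $T=2$. A trial that certifies margin $1/4$ against all dynamic regimes must have $n>2^{S-2}$ or $m\ge cK/\log(8nS)$.
\end{proposition}

\subsection*{A numerical illustration}

Suppose the reference first treatment $A$ succeeds with probability $.75$ whatever follows. After first treatment $B$, a binary early response occurs with probability $.5$, and then $C$ or $D$ is given. At each response level, a patient is either indifferent or selective. If indifferent, both drugs succeed with probability $.5$. If selective, one always succeeds and the other always fails. Which one succeeds is decided by a fair coin for each patient and level.
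\begin{center}
\begin{tabular}{llcc}
\toprule
Population & Selective at & Best value after $B$ & $G$\\
\midrule
I & one level, chosen at random & .75 & 0\\
II & both levels or neither, equally often & 1 or .50 & .125\\
\bottomrule
\end{tabular}
\end{center}
One visit to a level says nothing about selectivity. In three episodes at most one level is visited twice, and a given level is selective with probability $.5$ in both populations. Hence no trial with three episodes per patient can tell them apart.

\section{Discussion}

Under stable response types, a trial can show that a regime leaves almost nothing for biomarkers to add. The number of episodes it needs depends on which rules the biomarker would be allowed to select. For a prespecified class, the logarithm of its size is enough. For unrestricted tailoring, the number grows exponentially with the horizon, however many patients are enrolled and however the design adapts. A claim that a time-varying treatment cannot be improved by personalization should therefore name the class of rules it covers.

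The upper bounds rely on the absence of drift and of carryover between episodes. They do not bound the value of a marker that predicts chance variation within a single episode. The lower bounds hold even under these favorable assumptions. The certificates are valid in every population satisfying the assumptions, but their power is guaranteed only when the reference is best for everyone.

Three questions remain open. Theorem~\ref{thm:all}(a) leaves a factor $\log K$ when $K<S^2$. For fixed $S$ and $K$, part (c) brackets the exponential growth rate in $T$ without determining it. Finally, the exact finite-sample margin against all dynamic regimes is unknown.

\section*{Appendix}
\subsection*{Appendix A: Proof of Theorem~\ref{thm:finite}}

Recall that $|\Ch_r|\le1$ on $[-1,1]$ and $\Ch_r(\cosh u)=\cosh(ru)$. Therefore
\begin{equation}
\Ch_r(1+2x)^2\ge\tfrac14(1+2\sqrt x)^{2r}\ge\tfrac14e^{2r\sqrt x},\qquad0\le x\le1.
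\label{eq:growth}
\end{equation}
Since $\lambda\ge2$, we also have
\begin{equation}
e^{\lambda\sqrt u}\ge8Mu,\qquad u\ge1.
\label{eq:lambda}
\end{equation}
The following classical extrapolation fact is used in all three appendices.

\begin{lemma}\label{lem:extra}
Let $r\ge1$ be an integer, $u>0$, and $y=\sinh^2u$. There are finitely supported probability measures $\nu$ on $[-1,0]$ and $\nu'$ on $[-1,0]\cup\{y\}$ that have the same moments through degree $r$ and satisfy $\nu'\{y\}=\cosh^{-2}(ru)$.
\end{lemma}

\begin{proof}
Let $z_0,\ldots,z_r$ be the points of $[-1,0]$ at which $\Ch_r(1+2z)=\pm1$. Lagrange interpolation gives $f(y)=\sum_ja_jf(z_j)$ for all $f$ of degree at most $r$. The $a_j$ alternate in sign, as do the values $\Ch_r(1+2z_j)$. Hence $\sum_j|a_j|=\Ch_r(1+2y)=\cosh(2ru)$, while $\sum_ja_j=1$. The measures $\sum_ja_j^+\delta_{z_j}$ and $\delta_y+\sum_ja_j^-\delta_{z_j}$ thus have equal moments and mass $\cosh^2(ru)$. Normalize them.
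\end{proof}

\paragraph{The bound on $U(m)$}
If $x_j=u\lambda^2/(4r^2)$ with $u\ge1$, then \eqref{eq:growth} and \eqref{eq:lambda} give $\Ch_r(1+2x_j)^2\ge2Mu$. This proves \eqref{eq:cheb}. The mean of a product of at most $m$ values $v_d(\theta)$ is the probability of succeeding in that many episodes under the corresponding regimes. So if $F'\equiv_mF$ and $r=\lfloor m/2\rfloor\ge1$, the right side of \eqref{eq:cheb} at $x_j=\Delta_j$ has the same mean under $F'$ and $F$. If $G(F)=0$, this mean is at most $3\lambda^2/(8r^2)\le4\lambda^2/m^2$. The case $m=1$ is trivial.

\paragraph{A sequential design}
We first certify
\begin{equation}
\eps=C_0\{1/n+\sqrt{M/(nm)}+\sqrt{\lambda/m}\}
\label{eq:seq}
\end{equation}
for a large absolute constant $C_0$. We may assume $\eps\le1$. The design is a search of the kind studied by \citet{lai2011}. Put $h=\lfloor m/2\rfloor$. For each $i\ge0$ with $\delta_i=2^{i-1}\eps\le1$, set
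\[
\ell_i=\min\{M,\lfloor h\delta_i^2/12\rfloor\}\ge1,\qquad n_i=\lceil4\cdot2^iM/\ell_i\rceil.
\]
Then $\sum_in_i\le20/\eps+960M/(h\eps^2)\le n$. Assign $n_i$ patients to scale $i$, and give each a uniformly random list of $\ell_i$ distinct competitors.

A patient uses pairs of episodes to compare the current competitor with $d_0$. Let $\xi$ denote the difference in outcomes within a pair. The competitor is dropped, and the next one started, once its running sum of $\xi-\delta_i/2$ is at most $-1/\delta_i$. The patient is flagged if the list is unfinished after $h$ pairs. We certify if nobody is flagged.

For a flagged patient, each competitor tried has a sum of at least $-3/\delta_i$. The total of all $h$ differences is thus at least $h\delta_i/2-3\ell_i/\delta_i\ge h\delta_i/4$. If $G=0$, the differences have nonpositive conditional means. The Azuma--Hoeffding inequality then bounds the probability of any flag by
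\[
\sum_i5\cdot2^iM\exp(-4^ih\eps^2/128)\le.1.
\]

Suppose instead that $G\ge\eps$, and let $\pi_i=\Prb(g\ge\delta_i)$. Since $g\le\delta_0+\sum_i\delta_i\mathbb I\{g\ge\delta_i\}$, we have $\sum_i2^i\pi_i\ge1$. If $\Delta_j\ge\delta_i$, Hoeffding's lemma makes $\exp\{-\delta_i\sum(\xi-\delta_i/2)\}$ a supermartingale, so competitor $j$ is dropped with probability at most $e^{-1}$. Patients at scale $i$ are therefore flagged independently with probability at least $(1-e^{-1})\pi_i\ell_i/M$. The probability of no flag is at most $\exp\{-4(1-e^{-1})\}<.1$.

\paragraph{A pooled design}
Let $C_1$ be a large absolute constant. If $L<C_1\lambda$, then \eqref{eq:seq} implies \eqref{eq:eps}. So assume $L\ge C_1\lambda$, which gives $M\le e^{L/C_1}$ and $n\ge e^{L/2}$. Put $r=\lfloor L/20\rfloor$, let $k$ be the largest odd integer at most $m/(8r)$, and set
\[
\eps_0=\frac{\lambda^2}{r^2\sqrt k}\le\frac{C\lambda^2}{m^{1/2}L^{3/2}},
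\qquad
\tau=\min\left\{1,\,C_2\sqrt{M\log(8nM)/m}\right\}.
\]

If $\tau<1$, divide half of each patient's episodes equally among all regimes, and flag the patient if some competitor's success frequency exceeds that of $d_0$ by more than $\tau/2$. For a large absolute $C_2$, Hoeffding's inequality puts all $n(M+1)$ frequencies within $\tau/4$ of their means with probability $.99$. On that event, every patient with $g>\tau$ is flagged and no patient with $g=0$ is. If $\tau=1$, flag nobody.

In the other half, compare $d_0$ with one uniformly chosen competitor in $2r$ blocks of $k$ pairs. Replace each zero difference by a fair random sign, and record the majority sign of each block. When the true difference is $\Delta$, this sign has mean $q(\Delta)$, where $q$ is odd and increasing. For $0\le\Delta\le k^{-1/2}$,
\[
q'(\Delta)=k\binom{k-1}{(k-1)/2}2^{-(k-1)}(1-\Delta^2)^{(k-1)/2}\ge\sqrt k/4.
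\]
Let $f(\Delta)=\Ch_r\{1+2q(\Delta)\}^2$. Then $0\le f\le1$ on $[-1,0]$, and by \eqref{eq:growth},
\[
f(\Delta)\ge\tfrac14\exp\left(r\min\{1,\Delta\sqrt k\}^{1/2}\right),\qquad\Delta\ge0.
\]
We claim that $f(\Delta)\ge M\Delta/\eps_0$ for $\eps_0\le\Delta\le\tau$. If $\Delta\le k^{-1/2}$, this follows from \eqref{eq:lambda}. Otherwise, note that $1/\eps_0\le L^{3/2}\sqrt m$. Considering the two possible values of $L$ gives $\tau/\eps_0\le C_2\sqrt M L^2$. Hence $M\tau/\eps_0\le e^r/4$ if $C_1$ is large, proving the claim.

Expand $\Ch_r(1+2q)^2$ in powers of $q$, and replace $q^i$ by the product of the first $i$ block signs. The resulting statistic $\psi$ has conditional mean $f(\Delta)$. The coefficients are nonnegative because all roots are negative, so $|\psi|\le\Ch_r(3)^2\le36^r$. The claim gives
\[
G\le\eps_0(1+\E\psi)+\Prb(g>\tau).
\]
The average $\bar\psi$ over patients has variance at most $36^{2r}/n\le.01$. Certify if $\bar\psi<2$ and nobody is flagged. If $G=0$, then $\E\psi\le1$ and we certify with probability at least $.98$. If $G\ge4\eps_0+3/n$, then $\E\psi\ge3$ or $\Prb(g>\tau)\ge3/n$, and we certify with probability at most $e^{-3}+.01$. This proves \eqref{eq:eps}.

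\paragraph{Lower bounds}
Let covariates be constant, let $d_0$ succeed with probability $1/2$, and let $d_j$ succeed with probability $p_j$. It suffices to find populations with $G=0$ and $G\ge\eps$ whose trial data are at total variation distance less than $.8$.

For the first two terms, the null population has $p_j\equiv1/2$. Giving a fraction $1/(2n)$ of patients $p_1=1$ yields $G=1/(4n)$ at distance at most $1/2$. Next, under the null some competitor is used at most $nm/M$ times in expectation. Raise its success probability by $\eps=\frac14\min\{1,\sqrt{M/(nm)}\}$ in all patients. The Kullback--Leibler divergence is at most $3\eps^2nm/M\le3/16$, and Pinsker's inequality applies.

For the third term, set
\[
r=\min\{m,\lceil2\log(8nM)\rceil\},\qquad R=\tfrac18\sqrt{r/m},\qquad u=\tfrac12\min\{1,\lambda/r\}.
\]
Let $p_j=1/2+Rz_j$, with the $z_j$ drawn independently from the measure $\nu$ or $\nu'$ of Lemma~\ref{lem:extra}. Under $\nu$, $G=0$. Under $\nu'$, each $z_j$ equals $y\in[u^2,1]$ with probability at least $e^{-\lambda}=1/(8M)$, so $G\ge Ru^2/10$. This is at least $c\min\{1,\lambda^2m^{-1/2}L^{-3/2}\}$, since $L\le r\le3L$ and $r<\lambda$ forces $r=m$.

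Reveal $m$ outcomes for every patient and competitor, which suffices to simulate any design. Code one such block by signs $\sigma_1,\ldots,\sigma_m$. Its density relative to fair signs is $\prod_i(1+2Rz\sigma_i)$. By orthogonality, the squared $L^2$ distance between the two mixture densities is at most
\[
4\sum_{i>r}\binom mi(2R)^{2i}\le4\sum_{i>r}4^{-i}.
\]
The total variation distance per block is thus at most $2^{-r}$, and it is zero if $r=m$. Over all $nM$ independent blocks it is at most $1/8$. Taking $r=m$ in the same construction reverses \eqref{eq:U}. \qed

\subsection*{Appendix B: Proof of Theorem~\ref{thm:all}}

Throughout this appendix $\eta=1/q$ for a prime $q\ge11$. A \emph{branch} is a compact set $\Theta$ in a Euclidean space, with a continuous value function $v:\Theta\to[0,1]$ that vanishes somewhere. A \emph{row} is an element of $\Theta^K$, and its value is the largest value of its entries. \emph{Prepending a stage} to $\Theta$ gives the branch
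\[
\Theta'=\Big\{(w_x,w_x\theta_x)_{x=1}^S:\ w_x\ge0,\ \sum_xw_x=1,\ \theta_x\in\Theta^K\Big\},
\qquad v=\sum_xw_xv(\theta_x).
\]
Start from $[0,1]$ with $v(p)=p$ and prepend $T-1$ stages. The result describes a patient's response after a given first treatment, and $v$ is the best attainable success probability. A type consists of $K$ such points.

Each coordinate is the probability of an event in one episode under a static sequence. The mean of every polynomial of degree at most $m$ in the coordinates is therefore identified from $m$ episodes. Conversely, the probability of any record of $m$ episodes is a design factor times a product of $m$ affine functions of the coordinates. Hence $F\equiv_mF'$ if and only if their moments agree through degree $m$.

\subsubsection*{Upper bounds}

A regime is determined by the treatment it gives after each covariate sequence. Thus $M\le K^{2S^{T-1}}$, and \eqref{eq:U} gives the upper bounds in (b), in (c), and in (a) when $K\ge S$. The remaining case uses two approximations.

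\begin{lemma}\label{lem:max}
Some polynomial of degree at most $C_\eta\sqrt K$ maps $[0,1]^K$ into $[0,1]$ and is within $2\eta$ of $\max_ap_a$.
\end{lemma}

\begin{proof}
Fix $t\in\{0,\eta,\ldots,1-\eta\}$. Binomial tail probabilities give polynomials $f_j:[0,1]\to[0,1]$ of degree at most $C_\eta(j+1)$ that are within $100^{-j-1}$ of zero on $[0,t]$ and of one on $[t+\eta,1]$. For $0\le j\le J=\lceil\log_9K\rceil$, define
\[
b_j=\frac1K\sum_a\prod_{i\le j}f_i(p_a),\qquad z_j=b_j\prod_{i<j}(3-4z_i)^2.
\]
Since $z(3-4z)^2\le1$ on $[0,1]$ and $b_{j+1}\le b_j$, all $z_j$ lie in $[0,1]$. The degree $D_j$ of the product in the definition of $z_j$ satisfies $D_{j+1}\le3D_j+C_\eta(j+1)^2$. So $z_j$ has degree at most $C_\eta3^j$.

If $\max_ap_a\le t$, then $\sum_jz_j\le\sum_j9^j100^{-j-1}\le1/91$. If $\max_ap_a\ge t+\eta$, then $\sum_jz_j\ge1/4$, since otherwise
\[
z_J\ge\frac{.98}{K}\,9^J\Big(1-\frac83\sum_{i<J}z_i\Big)>\frac14.
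\]
Thus $1-\prod_j(1-z_j)$ is at most $1/91$ in the first case and at least $1/5$ in the second. Composing with another binomial tail changes these bounds to $\eta$ and $1-\eta$. Average the resulting polynomials over $t$.
\end{proof}

\begin{lemma}\label{lem:cond}
For each integer $D\ge1$, some polynomial $\phi:[0,1]\to[0,1]$ of degree at most $C_\eta D\sqrt S$ is divisible by $w^D$ and is at least $1-\eta$ on $[\eta/S,1]$.
\end{lemma}

\begin{proof}
Put $a=\eta/S$ and $\chi(w)=1-\Ch_r(1+2a-2w)^2/\Ch_r(1+2a)^2$. Then $\chi$ maps $[0,1]$ into itself and $\chi(0)=0$. By \eqref{eq:growth}, $\chi\ge1-\eta/2$ on $[a,1]$ for some $r\le C_\eta\sqrt S$. Take $\phi(w)=\Prb\{\operatorname{Binomial}(2D,\chi(w))\ge D\}$ and apply Markov's inequality to the number of failures.
\end{proof}

Suppose a polynomial with values in $[0,1]$ and degree $k$ is within $\alpha$ of $v$ on $\Theta$. Lemma~\ref{lem:max} gives such a polynomial $Q$ for rows, with error $\alpha+2\eta$ and degree $D\le C_\eta k\sqrt K$. Now $w^DQ(\theta)$ is a polynomial of degree at most $D$ in $(w,w\theta)$. So $\sum_xw_x\phi(w_x)Q(\theta_x)$ is a polynomial on $\Theta'$ of degree at most $C_\eta k\sqrt{SK}$. It has values in $[0,1]$ and error at most $\alpha+4\eta$.

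Choose $q$ with $\eta\le\eps/(16T)$. For each first treatment $a$ we obtain a polynomial $Q_a$ of degree at most $C_{T,\eps}(SK)^{(T-1)/2}$ that is within $\eps/4$ of the best value after $a$. Set $x_a=(Q_a-v_{d_0}-\eps/4)/2\in[-1,1]$. All $x_a$ are nonpositive when $g=0$, and always $g\le\eps/2+2\max_a(x_a)_+$. Apply \eqref{eq:cheb} with $M=K$ and $r=\lceil2\log(8K)/\sqrt\eps\rceil$. Taking means as in the proof of \eqref{eq:U} gives $U(m)\le\eps$ once $m\ge C_{T,\eps}(SK)^{(T-1)/2}\log K$.

\subsubsection*{Lower bounds}

We need two auxiliary constructions. The first is a shifted linear code obtained by the Gilbert--Varshamov argument.

\begin{lemma}\label{lem:code}
There is $c_\eta>0$ such that, for all sufficiently large $N$, some random vector in $\{0,1\}^N$ always has at most $2\eta N$ ones, while any $\lfloor c_\eta N\rfloor$ of its entries are independent Bernoulli$(\eta)$ variables.
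\end{lemma}

\begin{proof}
Put $\ell=\lfloor c_\eta N\rfloor$ and $V=\sum_{i<\ell}\binom Niq^i\le(eNq/\ell)^\ell$. Choose $r$ with $V<q^r\le qV$. We can greedily pick $h_1,\ldots,h_N\in\mathbb F_q^r$ so that any $\ell$ are linearly independent. For uniform $z\in\mathbb F_q^r$ and any fixed $s\in\mathbb F_q^N$, the variables $\mathbb I\{h_x\cdot z=s_x\}$ have the required independence. For fixed $z$ and uniform $s$, more than $2\eta N$ of them equal one with probability at most $e^{-\eta N/3}$. If $c_\eta$ is small and $N$ is large, then $q^r<e^{\eta N/3}$. Some $s$ therefore works for all $z$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $m\ge1$ and $D\ge2$ be integers, and let $\beta,w_0>0$ satisfy $32e^2m\beta w_0\le\eta(D-1)^2$. There is a finitely supported signed measure $\kappa$ on $(w_0,\infty)$ with
\[
\int w^i\,d\kappa=w_0^i\quad(D\le i\le m),
\qquad
\int we^{\beta w}\,d|\kappa|\le\eta w_0/4.
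\]
\end{lemma}

\begin{proof}
If $m<D$, take $\kappa=0$. Otherwise put $r=D-1$, $y=2m\beta w_0$, and $w_j=j^2/(2m\beta)$ for $r\le j\le m$. These points exceed $w_0$ because $y<r^2$. Give $w_j$ the mass
\[
\kappa_j=\left(\frac{w_0}{w_j}\right)^{D}\prod_{r\le i\le m,\ i\ne j}\frac{w_0-w_i}{w_j-w_i}.
\]
Lagrange interpolation of $w^{i-D}$ gives the moment identities. For the bound, use $|w_0-w_i|\le w_i$ and
\[
\prod_{1\le i\le m,\ i\ne j}\frac{i^2}{|j^2-i^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2e^{-j^2/(2m)}=2e^{-\beta w_j}.
\]
Omitting the factors with $i<r$ multiplies this product by at most $j^{2(r-1)}/\{(r-1)!\}^2$. Since $w_0/w_j=y/j^2$ and $e^2y/r^2\le\eta/16$,
\[
\sum_jw_je^{\beta w_j}|\kappa_j|
\le\frac{2w_0y^r}{\{(r-1)!\}^2}\sum_{j\ge r}\frac1{j^2}
\le\frac{4w_0ry^r}{(r!)^2}
\le4w_0r\left(\frac\eta{16}\right)^r\le\frac{\eta w_0}4.\qedhere
\]
\end{proof}

Call probability measures $P_0,P_1$ on a branch a \emph{$(k,\alpha)$-pair} if their moments of degree less than $k$ agree, $v\le\alpha$ almost surely under $P_0$, and $\E_{P_1}v\ge1-\alpha$. The next lemma is the induction step.

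\begin{lemma}\label{lem:step}
Let $S\ge2$ and $K\ge1$. If $\Theta$ has a $(k,\alpha)$-pair with $k\ge2$, then $\Theta'$ has a $(k',\alpha+4\eta)$-pair with
\[
k'\ge\max\big\{k,\ c_\eta k\min(S,\sqrt{SK})\big\}.
\]
\end{lemma}

\begin{proof}
Putting all weight on one level, and the same point of $\Theta$ in every entry of its row, gives $k'=k$. So we may assume that $S$ is large in terms of $\eta$, and that
\[
m=\lfloor c_\eta k\min(S,\sqrt{SK})\rfloor\ge1,
\]
where $c_\eta$ is small enough for Steps 2 and 3. We construct a pair whose moments agree through degree $m$.

\emph{Step 1: hide good treatments.}
Let $R(s)=\{(1-s)P_0+sP_1\}^{\otimes K}$, and put
\[
r=\left\lfloor\sqrt{\eta K/\{2\log(1/\eta)\}}\right\rfloor,\qquad D=k(r+1).
\]
A monomial of degree less than $D$ has degree at least $k$ in at most $r$ entries of a row. Its mean under $R(s)$ is thus a polynomial in $s$ of degree at most $r$.

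If $r=0$, set $R_0=R(0)$ and $R_1=R(1)$. Otherwise apply Lemma~\ref{lem:extra} with $u=\sqrt\eta/r$, and put $s=(y-z)/(1+y)$. Let $R_0$ and $R_1$ be the mixtures of $R(s)$ under $z\sim\nu'$ and $z\sim\nu$, respectively. Under $\nu'$, $s=0$ with probability $\cosh^{-2}\sqrt\eta\ge1-\eta$. Under $\nu$, $s\ge\tanh^2u\ge\eta/(2r^2)$, so $(1-s)^K\le\eta$.

In either case, $R_0$ and $R_1$ agree in degrees less than $D$, and
\[
\E_{R_1}v\ge1-\alpha-\eta,\qquad R_0=(1-\eta)R(0)+\eta R_*
\]
for a mixture $R_*$ of the laws $R(s)$. Rows from $R(0)$ have value at most $\alpha$. The laws $R_*$ and $R(0)$ agree in degrees less than $k$.

\emph{Step 2: hide repeated visits.}
Put $N=S-1$, $w_0=(1-\eta)/N$, and $\beta=4m\{1+\log(4/\eta)/\eta\}$. Since $D-1\ge D/2$ is at least a constant depending on $\eta$ times $k\sqrt K$, Lemma~\ref{lem:weights} applies when $c_\eta$ is small. Define laws for a weight and a row by
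\begin{align*}
Q_0&\propto\delta_{w_0}\otimes R_0+\kappa^+\otimes R_1+\kappa^-\otimes R_0,\\
Q_1&\propto\delta_{w_0}\otimes R_1+\kappa^+\otimes R_0+\kappa^-\otimes R_1.
\end{align*}
Their difference is proportional to $(\delta_{w_0}-\kappa)\otimes(R_1-R_0)$. A monomial of degree $i\le m$ in $(w,w\theta)$ is $w^i$ times a monomial of degree at most $i$ in $\theta$. The second factor of the difference annihilates it if $i<D$, and the first does if $i\ge D$.

Draw levels $1,\ldots,N$ independently, all from $Q_0$ or all from $Q_1$. Give level $S$ a fixed row of value zero and the weight $1-\sum_{x\le N}w_x$, which for now may be negative. This defines laws $\Pi_0$ and $\Pi_1$ on coordinate vectors, with equal moments through degree $m$.

\emph{Step 3: limit the number of exceptional rows.}
In $\Pi_0$, generate the draws from $R_0$ using independent Bernoulli$(\eta)$ bits $b_1,\ldots,b_N$. Level $x$ uses $R_*$ if $b_x=1$ and $R(0)$ otherwise. Given the bits, the levels are independent. Consider a monomial of degree at most $m$ in the coordinates of the first $N$ levels. Its conditional mean depends on $b_x$ only if its degree at level $x$ is at least $k$. It therefore depends on at most $m/k$ bits.

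Replace the bits by the vector of Lemma~\ref{lem:code}, still independent of the weights. For small $c_\eta$, none of these moments changes. Neither do moments involving level $S$, whose coordinates are affine in the others. We continue to call this law $\Pi_0$.

Let $W=\sum_{x\le N}w_x\mathbb I\{w_x\ne w_0\}$. When $W\le\eta$, the coordinate vector lies in $\Theta'$. Under $\Pi_0$ it then lies in
\[
Z=\{z\in\Theta':v(z)\le\alpha+3\eta\},
\]
because levels with $w_x=w_0$ and $b_x=1$ have total weight at most $2\eta$. Also, when $W\le\eta$, levels with $w_x=w_0$ have total weight at least $1-2\eta$. So $\E_{\Pi_1}(v\mid W\le\eta)\ge1-\alpha-3\eta$.

\emph{Step 4: remove the remaining exceptions.}
Under both laws, Lemma~\ref{lem:weights} and $e^{\beta w}-1\le\beta we^{\beta w}$ give
\[
\E e^{\beta W}\le(1+\beta\eta w_0/4)^N\le e^{\beta\eta/4}.
\]
Hence
\begin{equation}
\E\big[e^{\beta W/2}\,\mathbb I\{W>\eta\}\big]\le e^{-\be\eta/4}\le\eta/4.
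\label{eq:tail}
\end{equation}

Let $f$ be a polynomial of degree at most $m$ with $|f|\le1$ on $Z$. Let $z$ be an outcome with $W>\eta$, and let $z_0\in\Theta'$ put all weight on the zero-valued row at level $S$. For $0\le t\le t_0=\eta/(1+W)$, the point $(1-t)z_0+tz$ puts weight at most $\eta$ on the first $N$ levels, so it lies in $Z$. Chebyshev's extremal inequality along this line gives
\[
|f(z)|\le\Ch_m(2/t_0-1)\le\{4(1+W)/\eta\}^m\le e^{\beta W/2}.
\]
By \eqref{eq:tail}, the linear functional
\[
\Lambda f=\int_{W>\eta}f\,d\Pi_0-\int_{W>\eta}f\,d\Pi_1
\]
satisfies $|\Lambda f|\le(\eta/2)\sup_Z|f|$ for all polynomials of degree at most $m$. The Hahn--Banach and Riesz theorems represent it by a signed measure $\zeta$ on $Z$ with $|\zeta|(Z)\le\eta/2$. The positive measures
\[
\Pi_0|_{\{W\le\eta\}}+\zeta^+
\qquad\text{and}\qquad
\Pi_1|_{\{W\le\eta\}}+\zeta^-
\]
on $\Theta'$ then have equal moments through degree $m$, including equal mass. Normalize them. The first is supported on $Z$. Under the second, the mean value is at least $(1-\eta)(1-\alpha-3\eta)\ge1-\alpha-4\eta$.
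\end{proof}

We now assemble the populations. Choose the prime $q\ge20T$. Suppose a base branch describes a group of $K_0$ final treatments, with success probabilities that are affine in its coordinates and whose maximum is $1/2+\gamma v$. Suppose it has a $(k,\eta)$-pair with $k\ge2$. Apply Lemma~\ref{lem:step} once with $\lfloor K/K_0\rfloor$ groups, letting any leftover treatments always fail. Then apply it $T-2$ more times with $K$ treatments. The result is a $(k',1/5)$-pair for the response after a first treatment. Its best attainable success probability is still $1/2+\gamma v$, because maxima and averages commute with this transformation.

Attach this branch to a first treatment that $d_0$ does not use. After every other first treatment, let covariates be constant and let the success probability be $1/2+\gamma/5$. One population then has $G=0$ and the other has $G\ge3\gamma/5$. Thus
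\begin{equation}
U(m)\ge3\gamma/5\qquad\text{for all }m<k'.
\label{eq:root}
\end{equation}

\emph{Part (a).} Use two treatments with success probabilities $p$ and $1-p$, so that $v=|2p-1|$ and $\gamma=1/2$. The laws $\delta_{1/2}$ and $(\delta_0+\delta_1)/2$ form a $(2,0)$-pair. Then $k'\ge c_T\min\{S,\sqrt{SK}\}^{T-1}$, and \eqref{eq:root} gives $U(m)\ge.3$ for $m<k'$.

\emph{Part (b).} Put $K_0=\lfloor\sqrt K\rfloor\ge2$. For an integer $r\ge1$, apply Lemma~\ref{lem:extra} with $u=\min\{1/2,\,c_\eta(\log K)/r\}$. One treatment in the group succeeds with probability $1/2$. The other $K_0-1$ succeed with probabilities $(1+z_a)/2$, where $z_a\in[-1,y]$. Thus $v=\max_a(z_a)_+/y$ and $\gamma=y/2\ge u^2/2$.

Draw the $z_a$ independently from $\nu$ or from $\nu'$. Under $\nu$ we have $v=0$. Under $\nu'$ we have $v=1$ except with probability $\{1-\cosh^{-2}(ru)\}^{K_0-1}$. If $c_\eta\le1/8$, this probability is at most $\exp(-K^{1/4}/3)$, which is below $\eta$ for all but finitely many $K$. Decreasing $c_\eta$ handles the remaining $K$. So we have an $(r+1,\eta)$-pair. Since $\lfloor K/K_0\rfloor\ge S$, it follows that $k'\ge c_T(r+1)S^{T-1}$. Take $r=\lceil m/(c_TS^{T-1})\rceil$ in \eqref{eq:root}.

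\emph{Part (c).} Let $A_1,\ldots,A_{j-1}$ have no effect, and let $X_{j+1},\ldots,X_{T-1}$ be constant. After the first treatment there is then one covariate with $S^j$ levels, followed by one decision with $K^{T-j}$ options. Use the base branch of part (a) and apply Lemma~\ref{lem:step} once with $q=41$. The constant is absolute, and $j=T-1$ gives the last assertion. \qed

\subsection*{Appendix C: Proof of Proposition~\ref{prop:n}}

The argument uses the trade-off between degree and weight for the OR function studied by \citet{huang2019}. Suppose $n\le2^{S-2}$ and $m\log(8nS)\le cK$. Let every first treatment but one, including that of $d_0$, succeed with probability $1/2$. After the remaining one, let $X_1$ be uniform. Independently for each patient and level, draw an intensity $s$. Then set each of the $K$ success probabilities independently to one with probability $s$, and to zero otherwise.

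Apply Lemma~\ref{lem:extra} with $r=\min\{m,\lceil2\log(8nS)\rceil\}$ and $u=1/(4r)$, and put $s=3(y-z)/(Ky)$. Then
\[
0\le s\le s_1=\frac{3}{K\tanh^2u}\le\frac{96r^2}K\le\frac r{4em}\le1
\]
if $c$ is small. Under $\nu$ we have $s\ge3/K$, so $G\ge1/2-e^{-3}>1/4$. Under $\nu'$ we have $s\ne0$ with probability at most $1/16$. More than half of a patient's levels therefore have $s\ne0$ with probability at most $2^S16^{-S/2}=2^{-S}$. Conditioning on the complement gives a population with $G=0$, and changes the law of the trial by at most $n2^{-S}\le1/4$ in total variation.

Before this conditioning, the data for one patient and level can be simulated from $m$ Bernoulli$(s)$ variables that are independent given $s$. Expand their joint probability vector in powers of $s$. The coefficient of $s^i$ has $\ell^1$ norm at most $2^i\binom mi$. The two mixtures are thus within total variation distance
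\[
\frac12\sum_{i>r}\binom mi(2s_1)^i\le2^{-r},
\]
and they coincide if $r=m$. Summing over patients and levels, the two trial laws are within $1/8+1/4<.8$. So margin $1/4$ cannot be certified. \qed

\end{document}
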